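\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\orc}{\hat\mu^{\mathrm{orc}}}
\newcommand{\Lh}{L_{\hat\mu}}

\title{Sharp Error Bounds for Drift Recovery from a Diffusion Model}
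\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The drift of a stochastic differential equation observed at time step $\Delta$ can be estimated from a conditional diffusion model trained on its increments \citep{costa}. For a Lipschitz drift and a denoiser with excess risk $\varepsilon$, the analysis of \citet{cr} gives a mean-squared error of order $\Delta+\varepsilon/\Delta^2$, plus initialization and sampling terms. We show that the term $\Delta$ is unavoidable for that estimator, but can be removed by an explicit post-processing of the same denoiser, with no further data or smoothness. At high noise levels the error becomes $\varepsilon^{1/3}+\varepsilon/\Delta^2$ plus a remainder. The remainder is always $O(\Delta^2)$, is smaller than every power of $\Delta$ for regular initial laws, and is zero for stationary reversible diffusions with bounded drift once $\Delta$ is small. A lower bound shows that both leading terms are optimal, including their dependence on the dimension. We also reduce the initialization and sampling terms of the original estimator, so that one Gaussian sample suffices where $\Delta^{-3}$ were required.
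\end{abstract}

\tableofcontents

\section{Introduction}

Many noisy dynamical systems are described by a stochastic differential equation (SDE) whose drift is unknown and must be learned from trajectories recorded at discrete times. The time $\Delta$ between two records is usually set by the experiment. It is therefore important to know how much accuracy is lost because $\Delta$ is positive.

\citet{costa} estimate the drift by training a conditional denoiser on the observed increments and applying an affine formula to its output. \citet[Theorem 3.5]{cr} proved the first risk bound for this method. It is a sum of four terms, due to discretization, score approximation, noise initialization and Monte Carlo sampling. The first has order $\Delta$ however good the denoiser is. The other three carry a factor $\Delta^{-2}$.

This note determines which of these costs are necessary. For the original estimator, we show that the sampling term needs no factor $\Delta^{-2}$, that the initialization term is much smaller than was known, and that the discretization term is sharp. We then construct a refined estimator from the same denoiser. For every integer $N$, and up to a small remainder, it obeys the bound that one would have on a grid $N$ times finer:
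\[
\Delta+\frac{\varepsilon}{\Delta^2}
\qquad\text{is replaced by}\qquad
\frac{\Delta}{N}+\frac{\varepsilon}{(\Delta/N)^2}.
\]
The best $N$ gives $\varepsilon^{1/3}+\varepsilon/\Delta^2$, and we prove that no way of using the denoiser does better. The upper bounds are non-asymptotic, hold on $\R^D$ with universal constants, and do not require stationarity or reversibility.

Section~\ref{sec:prelim} describes the two estimators. Section~\ref{sec:main} contains the error bound, the analysis of its remainder, the lower bounds and a tuning rule. Section~\ref{sec:concl} lists limitations and open questions.

\subsection{Related work}

The closest work is \citet{cr}, whose setting we keep, together with their one-step averaged drift and their oracle estimator. An additive term of order $\Delta$ also appears in risk bounds for regression on increments under Lipschitz assumptions, including the recent results for neural networks of \citet{oga}, \citet{zhao} and \citet{noguchi}. Our refinement accepts any estimate of the conditional mean increment as its input.

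There are several established ways to reduce the bias caused by a finite step. Higher-order differences \citep{stanton,mou} rely on additional derivatives of the coefficients. Other methods adjust a candidate model until its computed or simulated finite-step statistics match the observed ones. Examples are indirect inference \citep{gmr} and corrections of Kramers--Moyal coefficients \citep{lade,honisch}. Our iteration shares that idea, and one of its ingredients is a discrete form of the commutation of generator and semigroup exploited by \citet{hs}. That recovery at a fixed step is possible but ill-posed goes back to \citet{ghr}, for scalar reflected diffusions. What is new here is a convergent correction, with an optimal error bound, for an input that is only $L^2$-accurate and a drift that is only Lipschitz.

Three technical ideas are borrowed. We use Girsanov's theorem under the true dynamics to handle $L^2$ errors, as \citet{chen} do for diffusion samplers. We use the integration by parts formula of \citet{driver} and the shift coupling by which \citet{wang} derives it. Finally, we use a maximal correlation bound of \citet{ko}.

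\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\Var V=\E|V-\E V|^2$, and $\Pi_s$ for the projection onto the centered ball of radius $s$. The letters $C,c$ and the symbols $\lesssim,\gtrsim$ involve universal positive constants only. Constants in $O(\cdot)$ may depend on the model.

\subsection{Estimating the drift with a conditional denoiser}

Consider the SDE in $\R^D$
\begin{equation}\label{eq:sde}
dY_t=\mu(Y_t)\,dt+\sigma\,dB_t,\qquad t\in[0,T+\Delta],
\end{equation}
with $\sigma>0$ known and $0<\Delta\le T$. Let $\E_y$ refer to the solution started at $y$, and let $P_hf(y)=\E_yf(Y_h)$. Let $U$ be uniform on $[0,T]$ and independent of $Y$. We denote by $\rho$ the law of $Y_U$ and by $\|\cdot\|$ the norm of $L^2(\rho)$. The time-averaged error of a randomized estimate $\tilde\mu$, independent of $Y$, is
\[
\MSE(\tilde\mu):=\frac1T\int_0^T\E|\tilde\mu(Y_t)-\mu(Y_t)|^2\,dt=\E\|\tilde\mu-\mu\|^2 .
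\]

Starting from $y$, let $Z=Y_\Delta-y$. A variance preserving diffusion model with schedule $\beta$ corrupts this increment into
\[
X=\alpha_\tau Z+\sigma_\tau G,\qquad
\alpha_\tau=e^{-\frac12\int_0^\tau\beta}\in(0,1),\qquad \sigma_\tau^2=1-\alpha_\tau^2,
\]
where $G\sim\gamma:=\mathcal N(0,I_D)$ is independent of $Y$. A denoiser $D_{\theta^*}(\tau,x,y)$ is trained to approximate $\E_y[Z\mid X=x]$. We regard it and the noise level $\tau$ as fixed. The estimator of \citet{costa} is
\begin{equation}\label{eq:original}
\bar\mu_K(y):=\frac1K\sum_{k=1}^K\hat\mu(G^{(k)},y),\qquad
\hat\mu(x,y):=ax+bD_{\theta^*}(\tau,x,y),
\end{equation}
where the $G^{(k)}$ are i.i.d.\ with law $\gamma$, and
\[
a:=-\frac{\alpha_\tau\sigma^2}{\sigma_\tau^2},\qquad
b:=\frac1{(1-\lambda)\Delta},\qquad
\lambda:=\frac{\alpha_\tau^2\sigma^2\Delta}{\sigma_\tau^2+\alpha_\tau^2\sigma^2\Delta}\in(0,1).
\]
Its actual target is $\mu_\Delta(y)=\E_yZ/\Delta$, where
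\[
\mu_h:=\frac1h\int_0^hP_s\mu\,ds .
\]

\subsection{Refining the estimator on a simulated grid}\label{sec:refine}

Fix an integer $N\ge1$, and put $r=\Delta/N$ and $S=\frac1N\sum_{j=0}^{N-1}P_{jr}$. We want to pass from $\mu_\Delta$ to $\mu_r$. The semigroup property gives $S\mu_r=\mu_\Delta$ and $N(I-P_r)S=I-P_\Delta$. Hence
\begin{equation}\label{eq:fixed}
\mu_r=N(I-P_r)\mu_\Delta+\tfrac12\mu_\Delta+\bigl(P_\Delta-\tfrac12S\bigr)\mu_r .
\end{equation}
We will see that $P_\Delta-\frac12S$ is a strict contraction up to a small additive error, uniformly in $N$. We therefore iterate \eqref{eq:fixed}, replacing the unknown semigroup by simulation with the current drift estimate.

Let $L$ be a Lipschitz constant for $\mu$, and set
\[
\cE:=L^2\sigma^2D\Delta,\qquad M:=8\sqrt{\cE},\qquad R:=\sigma/\sqrt\Delta .
\]
For Borel maps $m,u:\R^D\to\R^D$ and a path $\mathbf y=(y_0,\dots,y_N)$, define
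\begin{align*}
d_j^m&:=\Pi_{2L|y_j-y_0|}\bigl(m(y_j)-m(y_0)\bigr),\\
\Phi_{m,u}(\mathbf y)&:=-Nd_1^m+d_N^m+u(y_N)-\frac1{2N}\sum_{j=0}^{N-1}\bigl(d_j^m+u(y_j)\bigr).
\end{align*}
Given a pilot estimate $m$ of $\mu_\Delta$, start from $u_0=0$ and obtain $u_{n+1}$ from $u_n$ as follows.
\begin{enumerate}
\item Draw fresh independent vectors $\xi_{ij}\sim\gamma$, for $1\le i\le N^2$ and $0\le j<N$. For each $y$, they define $N^2$ Euler chains
\[
\tilde Y^i_0=y,\qquad
\tilde Y^i_{j+1}=\tilde Y^i_j+r\,\nu_n(\tilde Y^i_j)+\sigma\sqrt r\,\xi_{ij},
\qquad \nu_n:=\Pi_R(m+u_n).
\]
\item Set $u_{n+1}(y):=\Pi_M\bigl(N^{-2}\sum_{i}\Phi_{m,u_n}(\tilde Y^i_0,\dots,\tilde Y^i_N)\bigr)$.
\end{enumerate}
The \emph{refined estimator} is
\begin{equation}\label{eq:refined}
m^{[N]}:=m+u_{\lceil5\log N\rceil}.
\end{equation}
In particular $m^{[1]}=m$. Evaluating \eqref{eq:refined} at one point by direct recursion takes $N^{C\log N}$ evaluations of $m$, whatever the dimension. Neither the data nor $\rho$ is used.

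\section{Main results}\label{sec:main}

We work under four assumptions.

\begin{assumption}[Lipschitz drift]\label{ass:lip}
The drift $\mu$ is $L$-Lipschitz, with $0<L\Delta\le1/2$.
\end{assumption}

\begin{assumption}[Finite second moment]
The average $\fm:=\frac1T\int_0^{T+\Delta}\E|\mu(Y_t)|^2dt$ is finite.
\end{assumption}

\begin{assumption}[Excess denoising risk]\label{ass:score}
We have $\int\E_y\bigl|D_{\theta^*}(\tau,X,y)-\E_y[Z\mid X]\bigr|^2\rho(dy)\le\varepsilon$.
\end{assumption}

\begin{assumption}[Lipschitz denoiser]\label{ass:den}
For each $y$, the map $\hat\mu(\cdot,y)$ is $\Lh$-Lipschitz.
\end{assumption}

Apart from $L\Delta\le1/2$, these follow from the assumptions of \citet{cr}. That restriction loses nothing, because for $L\Delta>1/2$ their bound exceeds the error of the zero estimator. If the denoiser is $L_D$-Lipschitz in $x$, one can take $\Lh=|a|+bL_D$. No regularity in $y$ is assumed. Their accuracy assumption bounds the full denoising loss, which cannot be very small (Remark~\ref{rem:bayes}). Their proof works unchanged with the excess risk, and we compare with that stronger form of their theorem.

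Two quantities enter our bound. The first measures the quality of the pilot \eqref{eq:original}. With $w(y)^2:=\E_y|X-G|^2=\alpha_\tau^2\E_y|Z|^2+(1-\sigma_\tau)^2D$, put
\begin{equation}\label{eq:eta}
\eta^2:=\underbrace{b^2\varepsilon}_{\text{score}}
+\underbrace{\int\Bigl(\lambda\cE\,(w^2\wedge1)+\Lh^2\,w^2e^{-1/(64w)}\Bigr)d\rho}_{\text{noise initialization}}
+\underbrace{\lambda\cE/K}_{\text{sampling}} .
\end{equation}
The second is the remainder. For random vectors $V,W$, let
\[
\sH_s(V\,\|\,W):=\sup_A\bigl\{\mathbb P(V\in A)-e^s\,\mathbb P(W\in A)\bigr\}
\]
be the hockey-stick divergence familiar from differential privacy. With $\zeta:=(|\mu|/R)^2\mathbf 1_{\{|\mu|>R\}}$, define $\fr:=\iota+\ft$, where
\[
\iota:=\sup_{0<h\le\Delta}\frac\Delta h\,\sH_{1/10}\bigl((Y_{U+h},Y_U)\,\|\,(Y_U,Y_{U+h})\bigr),
\qquad
\ft:=\frac1T\int_0^{T+\Delta}\E\zeta(Y_t)\,dt .
\]
Thus $\iota$ measures how well one short transition reveals the direction of time, and $\ft$ is a tail moment of the drift. Both are bounded in Proposition~\ref{prop:rem}.

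\subsection{The error bound}

\begin{theorem}[Main Theorem]\label{thm:main}
There is a universal $c_0\in(0,1]$ such that the following holds under Assumptions~\ref{ass:lip}--\ref{ass:den}, for all $\tau>0$ and $K\ge1$.
\begin{enumerate}
\item[(a)] The original estimator satisfies $\E\|\bar\mu_K-\mu_\Delta\|^2\lesssim\eta^2$ and
\begin{equation}\label{eq:a}
\MSE(\bar\mu_K)\lesssim\cE+L^2\Delta^2\fm+\eta^2 .
\end{equation}
\item[(b)] If $\sqrt DL\Delta\le c_0$, then for every Borel pilot $m$ and every $N\ge1$,
\begin{equation}\label{eq:b}
\MSE(m^{[N]})\lesssim
\underbrace{\cE/N}_{\text{discretization}}
+\underbrace{N^2\|m-\mu_\Delta\|^2}_{\text{pilot error}}
+\underbrace{\cE\fr}_{\text{remainder}} .
\end{equation}
In particular, $\check\mu:=\bar\mu_K^{[N]}$ with $N=\lceil(\cE/\eta^2)^{1/3}\rceil$ satisfies
\begin{equation}\label{eq:opt}
\MSE(\check\mu)\lesssim\eta^2+\cE^{2/3}\eta^{2/3}+\cE\fr .
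\end{equation}
\end{enumerate}
\end{theorem}

The proof uses three lemmas and the following standard inequality. For probability measures $P,Q$ and a vector-valued $F$,
\begin{equation}\label{eq:hell}
\Bigl|\int F\,dP-\int F\,dQ\Bigr|\le\sqrt{\KL(P\|Q)}\,\bigl(\|F\|_{L^2(P)}+\|F\|_{L^2(Q)}\bigr).
\end{equation}
To see this, write $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ for the densities, and use Cauchy--Schwarz and $\int(\sqrt p-\sqrt q)^2\le\KL(P\|Q)$.

\begin{lemma}[Short-time estimates]\label{lem:short}
Let $0<h\le\Delta$ and $y\in\R^D$.
\begin{enumerate}
\item[(i)] $L^{-2}|\mu_h(y)-\mu(y)|^2$ and $\E_y|Y_h-y|^2$ are both at most
$4\bigl(h|\mu(y)|+\sigma\sqrt{Dh}\bigr)^2\le16\sigma^2Dh\,(1\vee\zeta(y))$.
\item[(ii)] $\mu_h$ is $2L$-Lipschitz.
\item[(iii)] Started at $y$, $Y_h$ has Poincar\'e constant at most $3\sigma^2h$. Hence $\Var\mu(Y_h)\le L^2\Var Y_h\le3\cE$.
\end{enumerate}
\end{lemma}

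\begin{proof}
The function $\phi(h)=(\E_y|Y_h-y|^2)^{1/2}$ satisfies $\phi(h)\le h|\mu(y)|+\sigma\sqrt{Dh}+L\int_0^h\phi$. Also $|\mu_h(y)-\mu(y)|\le L\sup_{s\le h}\phi(s)$ and $hR\le\sigma\sqrt h$. Gronwall's inequality and $e^{Lh}\le2$ give (i). Solutions from $y$ and $y'$ driven by the same Brownian motion stay within $e^{Lh}|y-y'|$ up to time $h$, which gives (ii). For (iii), the endpoint of an Euler scheme on $[0,h]$ with equal steps is an $e^{Lh}\sigma\sqrt h$-Lipschitz function of its standard Gaussian inputs. By the Gaussian Poincar\'e inequality, its Poincar\'e constant is at most $e^{2Lh}\sigma^2h\le3\sigma^2h$. This bound passes to the limit as the mesh tends to zero.
\end{proof}

The next lemma says that, with the exact denoiser, $\hat\mu(x,y)$ hardly depends on $x$.

\begin{lemma}[Variance of the oracle]\label{lem:oracle}
Fix $y$ and let $\orc:=aX+b\,\E_y[Z\mid X]$. Then
\begin{equation}\label{eq:Xi}
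\orc=\E_y[\Xi\mid X],\qquad
\Xi:=\frac1\Delta\int_0^\Delta\mu(Y_t)\,dt+\frac\sigma\Delta\int_0^\Delta t\,\nabla\mu(Y_t)^\top dB_t .
\end{equation}
Moreover, $\E_y\orc=\mu_\Delta(y)$ and $\Var\orc\le16\lambda\cE$.
\end{lemma}

\begin{proof}
The Jacobian $\nabla\mu(Y_t)$ exists a.s.\ for each $t>0$, by Rademacher's theorem and because $Y_t$ has a density. For $v\in\R^D$, the process $Y_t+\epsilon tv$ solves \eqref{eq:sde} with $dB_t$ replaced by $dB_t+\psi^\epsilon_tdt$, where
$\sigma\psi_t^\epsilon=\epsilon v+\mu(Y_t)-\mu(Y_t+\epsilon tv)$. For $f\in C_b^1$, Girsanov's theorem gives
\[
\E_y\Bigl[f(Z+\epsilon\Delta v)\,e^{-\int_0^\Delta\psi^\epsilon\cdot dB-\frac12\int_0^\Delta|\psi^\epsilon|^2dt}\Bigr]=\E_yf(Z).
\]
As $\epsilon\to0$, $\sigma\psi_t^\epsilon/\epsilon$ stays bounded and converges a.e.\ to $v-t\nabla\mu(Y_t)v$. We may therefore differentiate at $\epsilon=0$, and we obtain
\begin{equation}\label{eq:ibp}
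\sigma\Delta\,\E_y\nabla f(Z)=\E_y\Bigl[f(Z)\Bigl(B_\Delta-\int_0^\Delta t\,\nabla\mu(Y_t)^\top dB_t\Bigr)\Bigr].
\end{equation}
Next, $aX+bZ=Z/\Delta-(\alpha_\tau\sigma^2/\sigma_\tau)G$. For $g\in C_c^\infty$, integrate by parts in $G$ and then apply \eqref{eq:ibp}, given $G$, to $f(z)=g(\alpha_\tau z+\sigma_\tau G)$:
\[
\E_y[\orc g(X)]=\E_y[Zg(X)]/\Delta-\alpha_\tau\sigma^2\,\E_y\nabla g(X)=\E_y[\Xi g(X)].
\]
This proves \eqref{eq:Xi} and the formula for the mean. Lemma~\ref{lem:short}(iii) and It\^o's isometry give
$\Var\Xi\le(\sqrt{3\cE}+\sqrt{\cE/3})^2=16\cE/3$.

Theorem 1.1 of \citet{ko} states that if $Z$ has Poincar\'e constant $C_P$ and $G\sim\gamma$ is independent of $Z$, then
\[
\Var\E[f(Z)\mid Z+\sqrt sG]\le\frac{C_P}{C_P+s}\Var f(Z)
\]
for square-integrable $f$. Here $s=\sigma_\tau^2/\alpha_\tau^2$ and $C_P\le3\sigma^2\Delta$, so the ratio is at most $3\lambda$. Apply this to each coordinate of $\E_y[\Xi\mid Z]$.
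\end{proof}

Put $\kappa=e^{1/10}$. Integrating the definition of $\iota$ over level sets shows that, for $0\le\phi\le H$ and $0\le h\le\Delta$,
\begin{equation}\label{eq:swap}
\E\phi(Y_{U+h},Y_U)\le\kappa\,\E\phi(Y_U,Y_{U+h})+H\iota h/\Delta .
\end{equation}
From this and the definition of $\ft$, for $0\le f\le H$,
\begin{equation}\label{eq:shift}
\int P_hf\,d\rho\le\kappa\int f\,d\rho+H\iota h/\Delta,\qquad\int P_h\zeta\,d\rho\le\ft .
\end{equation}

\begin{lemma}[Contraction]\label{lem:contr}
If $f:\R^D\to\R^D$ is Borel and $|f|\le H$, then
$\|(P_\Delta-\frac12S)f\|^2\le\frac34\|f\|^2+CH^2\iota$.
\end{lemma}

\begin{proof}
Let $v_h=P_h|f|^2-|P_hf|^2\in[0,H^2]$. Fix $0\le s<\Delta$ and put $h=(\Delta-s)/2$. Jensen's inequality and \eqref{eq:swap} give each of the following:
\begin{align*}
\|P_\Delta f-P_sf\|^2&\le\int P_s|P_{2h}f-f|^2d\rho\le\kappa\|P_{2h}f-f\|^2+4H^2\iota,\\
\|P_{2h}f-f\|^2&\le\E|P_hf(Y_{U+h})-f(Y_U)|^2\\
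&\le\kappa\,\E|P_hf(Y_U)-f(Y_{U+h})|^2+4H^2\iota=\kappa\int v_h\,d\rho+4H^2\iota,\\
\int v_h\,d\rho&\le\kappa\int P_{\Delta-h}v_h\,d\rho+H^2\iota\le\kappa\int v_\Delta\,d\rho+H^2\iota .
\end{align*}
Averaging over $s=jr$ yields $\|(P_\Delta-S)f\|^2\le\kappa^3\int v_\Delta\,d\rho+CH^2\iota$. By convexity and \eqref{eq:shift},
\begin{align*}
\|(P_\Delta-\tfrac12S)f\|^2&\le\tfrac12\|P_\Delta f\|^2+\tfrac12\|(P_\Delta-S)f\|^2\\
&\le\frac{\kappa^3}2\int P_\Delta|f|^2d\rho+CH^2\iota\le\frac{\kappa^4}2\|f\|^2+CH^2\iota .
\end{align*}
Finally, $\kappa^4=e^{2/5}<3/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $y$. Let $p$ be the law of $X$, and write $p,\gamma$ also for the densities. Put
\[
F(x)=\hat\mu(x,y)-\mu_\Delta(y),\qquad\delta_y^2=\E_y|\hat\mu(X,y)-\orc|^2,
\]
so that $\int\delta_y^2\,\rho(dy)\le b^2\varepsilon$. Abbreviate $\|F\|_{L^2(p)}$ to $\|F\|_p$, and likewise for $\gamma$. Lemma~\ref{lem:oracle} and the independence of the $G^{(k)}$ give
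\begin{gather}
\Bigl|\int F\,dp\Bigr|\le\delta_y,\qquad\|F\|_p^2\le2\delta_y^2+32\lambda\cE,\label{eq:Fp}\\
\E|\bar\mu_K(y)-\mu_\Delta(y)|^2\le\Bigl|\int F\,d\gamma\Bigr|^2+\frac1K\|F\|_\gamma^2 .\label{eq:bv}
\end{gather}
We claim that the right side of \eqref{eq:bv} is at most a constant times
\begin{equation}\label{eq:point}
\delta_y^2+\lambda\cE\bigl((w^2\wedge1)+1/K\bigr)+\Lh^2w^2e^{-1/(64w)} .
\end{equation}

\noindent\textbf{Case 1: $w\ge1/50$.}
The coupling $(X,G)$ gives $|\int F\,d\gamma|\le\delta_y+\Lh w$ and $\|F\|_\gamma\le\|F\|_p+\Lh w$. The claim follows because $e^{-1/(64w)}\ge e^{-1}$.

\medskip
\noindent\textbf{Case 2: $w<1/50$.}
Now $\sigma_\tau\ge1/2$, and $\chi:=\sigma_\tau^{-2}-1$ satisfies $\chi\sqrt D\le8w$. Jensen's inequality, applied to the Gaussian mixture $p$, gives
\[
\log\frac{\gamma(x)}{p(x)}\le\frac\chi2(|x|^2-D)-\frac{\alpha_\tau}{\sigma_\tau^2}\,x\cdot\E_yZ
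+\Bigl[\frac D2\bigl(\chi-\log(1+\chi)\bigr)+\frac{\alpha_\tau^2\E_y|Z|^2}{2\sigma_\tau^2}\Bigr].
\]
The bracket is at most $D\chi^2/4+2w^2\le18w^2\le1$, so $\KL(\gamma\|p)\le18w^2$. Under $\gamma$, the moment generating functions of the first two terms at $1/(16w)$ are at most $e^{1/8}$ and $e^{1/32}$. Here we used $e^{-s/2}(1-s)^{-1/2}\le e^{s^2/2}$ for $0\le s\le1/2$. By Markov's inequality, the set $A=\{\gamma>e^3p\}$ therefore satisfies
\[
\gamma(A)\le3e^{-1/(16w)}\le1/4 .
\]
Let $W=(|F|-\|F\|_\gamma)_+$. The scalar function $|F|$ is $\Lh$-Lipschitz, so Gaussian concentration gives $\int W^4d\gamma\lesssim\Lh^4$. Splitting the integral along $A$,
\[
\|F\|_\gamma^2\le e^3\|F\|_p^2+2\gamma(A)\|F\|_\gamma^2+C\Lh^2\gamma(A)^{1/2}.
\]
We absorb the middle term and use $e^{-1/(64w)}\lesssim w^2$ to get
\[
\|F\|_\gamma^2\lesssim\|F\|_p^2+\Lh^2w^2e^{-1/(64w)} .
\]
Also $|\int F\,d\gamma|\le\delta_y+\sqrt{18}\,w(\|F\|_p+\|F\|_\gamma)$ by \eqref{eq:hell}. Together with \eqref{eq:Fp}, these bounds prove the claim.

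\medskip
Integrating \eqref{eq:point} gives $\E\|\bar\mu_K-\mu_\Delta\|^2\lesssim\eta^2$. Lemma~\ref{lem:short}(i) gives $\|\mu_\Delta-\mu\|^2\le8(\cE+L^2\Delta^2\fm)$, and \eqref{eq:a} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Write
\[
g=m-\mu_\Delta,\qquad u^*=\mu_r-\mu_\Delta,\qquad u^\circ=\Pi_Mu^*,\qquad e_n=u_n-u^\circ,\qquad\cG=\{|\mu|\le R\}.
\]
Let $\vartheta=\cE/R^2=DL^2\Delta^2\le c_0^2$, and let $\mathcal B=\cE/N+N^2\|g\|^2+\cE\fr$ be the desired bound. We have $|e_n|\le2M$ and
\begin{equation}\label{eq:split}
m+u_n-\mu=g+e_n+(u^\circ-u^*)+(\mu_r-\mu).
\end{equation}
By Lemma~\ref{lem:short}(i), $|u^*|^2\le M^2(1\vee\zeta)$. Hence $u^\circ=u^*$ on $\cG$, and
\begin{equation}\label{eq:tails}
|u^\circ-u^*|^2\le64\cE\zeta,\qquad|\mu_r-\mu|^2\le16\cE(1+\zeta)/N .
\end{equation}

Let $\E_y\Phi$ denote the mean of $\Phi$ along the true chain $(Y_{jr})_{j\le N}$, and $\tilde\E_y\Phi$ its mean along the Euler chain with drift $\nu_n$. In both, $u_n$ is held fixed. By Lemma~\ref{lem:short}(ii), the projection in $d_j^{\mu_\Delta}$ has no effect. Thus \eqref{eq:fixed} says exactly that $\E_y\Phi_{\mu_\Delta,u^*}=u^*(y)$.

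Projections are $1$-Lipschitz, so on $\cG$ we have $|e_{n+1}|\le|\Gamma_1|+|\Gamma_2|+|\Gamma_3|+|\Gamma_4|$, where
\begin{align*}
\Gamma_1(y)&=N^{-2}\textstyle\sum_i\Phi_{m,u_n}(\tilde Y^i)-\tilde\E_y\Phi_{m,u_n},&
\Gamma_2(y)&=\tilde\E_y\Phi_{m,u_n}-\E_y\Phi_{m,u_n},\\
\Gamma_3(y)&=\E_y\Phi_{m,u_n}-\E_y\Phi_{\mu_\Delta,u_n},&
\Gamma_4&=(P_\Delta-\tfrac12S)(u_n-u^*).
\end{align*}
The complement of $\cG$ contributes at most $4M^2\ft\lesssim\mathcal B$ to $\|e_{n+1}\|^2$.

For $y\in\cG$, the displacement of either chain after $j$ steps has second moment at most $16\sigma^2Djr$. For the Euler chain this follows from $|\nu_n|\le R$. Writing $\Phi_{m,u_n}=-Nd_1^m+\Phi'$, we deduce that under both laws
\begin{equation}\label{eq:size}
\E|Nd_1^m|^2\le64N\cE,\qquad\E|\Phi'|^2\lesssim\cE .
\end{equation}

\medskip
\noindent\textbf{Term 1: Monte Carlo error.}
Given $u_n$, the $N^2$ chains are i.i.d. By \eqref{eq:size}, $\E\|\mathbf 1_\cG\Gamma_1\|^2\lesssim\cE/N\le\mathcal B$.

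\medskip
\noindent\textbf{Term 2: simulation error.}
Let $\psi(x)=\frac1r\int_0^r\E_x|\mu(Y_s)-\nu_n(x)|^2ds$. By Girsanov's theorem and data processing, the relative entropy of one true step from $x$ with respect to one Euler step is at most $r\psi(x)/(2\sigma^2)$. By the chain rule, that of the whole chain from $y$ is at most $\Delta\,S\psi(y)/(2\sigma^2)$.

The large part $Nd_1^m$ depends only on the first step. We apply \eqref{eq:hell} to it and to $\Phi'$ separately. On $\cG$, \eqref{eq:size} gives
\begin{equation}\label{eq:G2}
|\Gamma_2|^2\lesssim N\cE\,\frac r{\sigma^2}\,\psi+\cE\,\frac\Delta{\sigma^2}\,S\psi=\vartheta(\psi+S\psi).
\end{equation}
Next,
\[
|\mu-\nu_n|\le|\mu-\Pi_R\mu|+\min\{2R,\,|m+u_n-\mu|\},\qquad|\mu-\Pi_R\mu|^2\le R^2\zeta .
\]
Combining this with \eqref{eq:split}, \eqref{eq:tails}, Lemma~\ref{lem:short}(i) and $\cE\le R^2$, we find
\[
\psi\lesssim|e_n|^2+(|g|^2\wedge R^2)+\cE/N+R^2\zeta .
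\]
The first two functions on the right are bounded by $CR^2$. So \eqref{eq:shift} gives, for $0\le h\le\Delta$,
\[
\int P_h\psi\,d\rho\lesssim\|e_n\|^2+\|g\|^2+\cE/N+R^2\fr .
\]
Since $\vartheta R^2=\cE$ and $\vartheta\le1$, \eqref{eq:G2} yields $\|\mathbf 1_\cG\Gamma_2\|^2\lesssim\vartheta\|e_n\|^2+\mathcal B$.

\medskip
\noindent\textbf{Term 3: pilot error.}
For $1\le j\le N$, let $h=jr$ and $s_j=L\sigma\sqrt{Dh}=\sqrt{\cE j/N}$. Along the true chain from $y$,
\begin{align*}
|d_j^m-d_j^{\mu_\Delta}|&\le|g(y)|+\min\{|g(Y_h)|,\,4L|Y_h-y|\}\\
&\le|g(y)|+(|g(Y_h)|\wedge s_j)\,\max\{1,\,4L|Y_h-y|/s_j\}.
\end{align*}
For $y\in\cG$, the last factor has second moment at most $257$. By Cauchy--Schwarz,
\[
\bigl(\E_y|d_j^m-d_j^{\mu_\Delta}|\bigr)^2\lesssim|g(y)|^2+P_h(|g|^2\wedge s_j^2)(y).
\]
By \eqref{eq:shift}, the $\rho$-integral of the right side is $\lesssim\|g\|^2+(j/N)^2\cE\iota$. In $\Phi$, the weight $N$ multiplies only $d_1$, the other weights have absolute sum $3/2$, and $d_0=0$. Therefore
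$\|\mathbf 1_\cG\Gamma_3\|^2\lesssim N^2\|g\|^2+\cE\iota\le\mathcal B$.

\medskip
\noindent\textbf{Term 4: iteration error.}
Write $u_n-u^*=e_n+(u^\circ-u^*)$. Apply Lemma~\ref{lem:contr} to the first part, and Jensen's inequality, \eqref{eq:tails} and \eqref{eq:shift} to the second. This gives
$\|\Gamma_4\|\le\frac{\sqrt3}2\|e_n\|+C\sqrt{\cE\fr}$.

\medskip
Put $x_n=(\E\|e_n\|^2)^{1/2}$. The four bounds and Minkowski's inequality give
\[
x_{n+1}\le\Bigl(\frac{\sqrt3}2+Cc_0\Bigr)x_n+C\sqrt{\mathcal B}\le0.9\,x_n+C\sqrt{\mathcal B}
\]
for a small universal $c_0$. Since $x_0\le M$ and $0.81^{5\log N}\le1/N$, we get $x_n^2\lesssim\mathcal B$ at $n=\lceil5\log N\rceil$. Now \eqref{eq:split} and \eqref{eq:tails} prove \eqref{eq:b}.

For \eqref{eq:opt}, apply \eqref{eq:b} conditionally on the $G^{(k)}$ and use part (a). The stated $N$ satisfies $\cE/N\le\cE^{2/3}\eta^{2/3}$ and $N^2\eta^2\le2\eta^2+2\cE^{2/3}\eta^{2/3}$.
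\end{proof}

\subsection{The size of the remainder}

\begin{proposition}\label{prop:rem}
\begin{enumerate}
\item[(i)] Under our assumptions, $\fr\lesssim\Delta\,(\fm/\sigma^2+DL+D/T)$.
\item[(ii)] Suppose that $Y_0$ has moments of all orders and a positive $C^1$ density $q_0$, with $\nabla\log q_0$ of polynomial growth. Then $\fr=O(\Delta^p)$ as $\Delta\to0$, for every $p\ge1$.
\item[(iii)] If $Y$ is stationary and reversible, and $\sup|\mu|\le\sigma/\sqrt\Delta$, then $\fr=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (iii) follows from the definitions. The bounds on $\ft$ in (i) and (ii) follow from $\zeta\le(\Delta|\mu|^2/\sigma^2)^p$, since a Lipschitz drift preserves finite moments. It remains to bound $\iota$.

The divergence $\sH_s$ is jointly convex and decreases under measurable maps. It satisfies
\[
\sH_{s+s'}(V\|W)\le\sH_s(V\|V')+e^s\sH_{s'}(V'\|W).
\]
It is also at most the probability, under the first law, that the log-likelihood ratio exceeds $s$. Consider two SDEs with noise $\sigma\,dB$, Lipschitz drifts and the same initial law. Under the first law, this log-likelihood ratio is $\mathcal M+\Theta/2$, where $\mathcal M$ is a stochastic integral with quadratic variation $\Theta$, and $\sigma^2\Theta$ is the time integral of the squared difference of the drifts. The Markov and Burkholder--Davis--Gundy inequalities then give
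\begin{equation}\label{eq:girs}
\sH_{1/30}\le C_p\,\E\Theta^p,\qquad p\ge1,
\end{equation}
with $C_p$ depending only on $p$.

Fix $0<t\le T$ and $0<h\le\Delta$. Let $\xi=\sigma B'_h$, with $B'$ an independent Brownian motion. It suffices to bound $\sH_{1/30}$ along the three links
\[
(Y_{t+h},Y_t)\ \to\ (Y_t+\xi,Y_t)\ \to\ (Y_t,Y_t+\xi)\ \to\ (Y_t,Y_{t+h}),
\]
and to average over $t$.

\medskip
\noindent\textbf{Outer links.}
Here $\sigma^2\Theta$ is $\int_0^h|\mu(Y_{t+s})|^2ds$ or $\int_0^h|\mu(Y_t+\sigma B'_s)|^2ds$. In both cases
$\E\Theta\lesssim h(\E|\mu(Y_t)|^2/\sigma^2+DL)$, by Lemma~\ref{lem:short}(i) and Assumption~\ref{ass:lip}. Under (ii), $\E\Theta^p=O(h^p)$ uniformly in $t$.

\medskip
\noindent\textbf{Middle link.}
Its two laws are the images of those of $(Y_t+\xi,\xi)$ and $(Y_t,\xi)$ under $(x,z)\mapsto(x,x-z)$. So it is enough to bound $\sH_{1/30}(Y_t+z\,\|\,Y_t)$ and average over $z=\xi$.

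Let $\ell=t\wedge L^{-1}$, and consider the process $Y_s+\ell^{-1}(s-t+\ell)_+z$ on $[0,t]$. It starts at $Y_0$ and ends at $Y_t+z$. Its drift differs from $\mu$ only on $[t-\ell,t]$, and there by at most $(L+1/\ell)|z|\le2|z|/\ell$. Thus $\Theta\le4|z|^2/(\sigma^2\ell)$. By \eqref{eq:girs} with $p=2$, the link costs at most $C\min\{1,(Dh/\ell)^2\}$. The average of this over $t$ is $\lesssim Dh(L+1/T)$, which proves (i).

Under (ii), shift the entire path by $z$ instead. The log-likelihood ratio becomes
\[
\log q_0(Y_0)-\log q_0(Y_0+z)+\mathcal M+\Theta/2,\qquad\Theta\le L^2|z|^2T/\sigma^2 .
\]
With $z=\xi$, its absolute moment of order $2p$ is $O(h^p)$, uniformly in $t$. Markov's inequality proves (ii).
\end{proof}

We obtain an explicit bound that needs no condition beyond the four assumptions.

\begin{corollary}\label{cor:explicit}
Under Assumptions~\ref{ass:lip}--\ref{ass:den},
\[
\MSE(\check\mu)\lesssim\eta^2+\cE^{2/3}\eta^{2/3}+DL^2\Delta^2\bigl(\fm+\sigma^2D(L+1/T)\bigr).
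\]
Moreover, $\check\mu$ also satisfies the bound \eqref{eq:a}.
\end{corollary}

\begin{proof}
The second claim holds because $|\check\mu-\bar\mu_K|\le8\sqrt\cE$. If $\sqrt DL\Delta\le c_0$, the first follows from \eqref{eq:opt} and Proposition~\ref{prop:rem}(i). Otherwise $DL\Delta>c_0$, so $\cE\lesssim D^2L^3\Delta^2\sigma^2$, and the first claim follows from the second.
\end{proof}

\subsection{Lower bounds}

A \emph{model} is an $L$-Lipschitz drift together with an initial law. A \emph{rule} is any procedure, possibly randomized, that produces a drift estimate from the function $D_{\theta^*}(\tau,\cdot,\cdot)$ and the constants of the problem. Its computational cost is unrestricted.

\begin{theorem}\label{thm:lower}
Let $L\Delta\le1/2$ and $\sqrt DL\Delta\le1$.
\begin{enumerate}
\item[(a)] Let $22\lambda\cE\le\delta^2\le\sigma^2\min\{DL,1/\Delta\}$. For every rule there are a model with $\fr=0$ and a denoiser with $b^2\varepsilon=\delta^2$ and $\Lh=0$ for which
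\[
\MSE\gtrsim\delta^2+\cE^{2/3}\delta^{2/3}.
\]
\item[(b)] There is a model with $\fr=0$ in which $\MSE(\bar\mu_K)^{1/2}\ge\sqrt\cE/80-C\eta$, for all $\tau$, all $K$ and every denoiser satisfying Assumptions~\ref{ass:score} and~\ref{ass:den}.
\item[(c)] Let $D=1$ and $v>0$. For every rule there are a model with $\fm\le3v^2$ and a denoiser with $b^2\varepsilon=20\cE$ and $\Lh=0$ for which $\MSE\gtrsim L^2\Delta^2v^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{An oscillating family.}
Let $s>0$ satisfy $25s^2\le\sigma^2\min\{DL,1/\Delta\}$. Put $A=s/\sqrt D$ and $k=L/(2A)$. For a sufficiently small $\epsilon>0$ and $\omega\in\{\pm1\}^D$, define
\[
\mu^\omega_i(y)=\omega_iA\sin(ky_i)-\epsilon\tanh y_i .
\]
This drift is $L$-Lipschitz and bounded by $2s\le R$. It is reversible with respect to the probability density $\prod_i\pi^{\omega_i}(y_i)$, where
\[
\pi^\pm(x)\propto\exp\Bigl(\mp\frac{2A}{\sigma^2k}\cos kx\Bigr)\pi^0(x),\qquad
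\pi^0(x)\propto(\cosh x)^{-2\epsilon/\sigma^2}.
\]
We start the process from this density, so $\fr=0$. Since $2A/(\sigma^2k)\le4/25$, we have $\pi^\pm\ge\pi^0/2$. Integration by parts gives $|\int\cos(2kx)\pi^0(x)dx|\le\epsilon/(k\sigma^2)$. Hence, for small $\epsilon$,
\begin{equation}\label{eq:overlap}
\int\sin^2(kx)\min\{\pi^+(x),\pi^-(x)\}\,dx\ge\frac18 .
\end{equation}
It\^o's formula for $\sin(kY_{t,i})$ gives, for every $y$,
\[
\frac{\sigma^2k^2}2\Bigl|\int_0^\Delta\E_y\sin(kY_{t,i})\,dt\Bigr|\le2+2kA\Delta\le\frac52 .
\]
Combining this with $|\sin|\le1$, we get
\begin{equation}\label{eq:damped}
\sup_y|\mu^\omega_\Delta(y)|\le\min\{s,\,20s^3/\cE\}+\epsilon\sqrt D .
\end{equation}

\medskip
\noindent\textbf{Part (a).}
Take $s=\frac15\max\{\delta,(\cE\delta)^{1/3}\}$. This is admissible because $\cE\le\sigma^2\min\{DL,1/\Delta\}$. For small $\epsilon$, \eqref{eq:damped} gives $|\mu_\Delta^\omega|\le\delta/2$. Use the denoiser $-ax/b$, for which $\hat\mu\equiv0$. By Lemma~\ref{lem:oracle}, in every model of the family its excess risk times $b^2$ is
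\[
\int\E_y|\orc|^2\,\rho(dy)\le\delta^2/4+16\lambda\cE\le\delta^2 .
\]
The output of the rule thus has the same law for all $\omega$. As in Assouad's method, average the error over $\omega$, and for coordinate $i$ pair the sign vectors that differ only at $i$. Since $\frac12(x-z)^2+\frac12(x+z)^2\ge z^2$, \eqref{eq:overlap} shows that each coordinate contributes at least $A^2/8$. Some $\omega$ therefore has $\MSE\ge s^2/8$.

\medskip
\noindent\textbf{Part (b).}
Take $s=\sqrt\cE/20$ and any $\omega$. By \eqref{eq:overlap} and \eqref{eq:damped},
$\|\mu^\omega-\mu^\omega_\Delta\|\ge s/\sqrt8-s/20-2\epsilon\sqrt D\ge s/4$. Now apply Theorem~\ref{thm:main}(a).

\medskip
\noindent\textbf{Part (c).}
Let $\theta=L\Delta/(8\pi)$ and
\[
\mu^\pm(y)=\frac{v}{1\pm\theta\sin(2\pi y/(v\Delta))}.
\]
Both drifts are $L$-Lipschitz and have $\fm\le3v^2$. Every solution of $\dot x=\mu^\pm(x)$ crosses one period $v\Delta$ in time exactly $\Delta$. By Gronwall's inequality, the SDE started at the same point stays within $2\sigma\sqrt\Delta$ of it in $L^2$ during that time. So $|\mu_\Delta^\pm-v|\le2\sqrt\cE$. By Lemma~\ref{lem:oracle}, the denoiser with $\hat\mu\equiv v$ satisfies Assumption~\ref{ass:score} with $b^2\varepsilon=20\cE$ for both drifts.

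It remains to choose initial laws. The periodic functions
\[
q^\pm(y)=\frac{2v}{\sigma^2}\int_y^\infty\exp\Bigl(-\frac2{\sigma^2}\int_y^x\mu^\pm\Bigr)dx\in[1-\theta,1+\theta]
\]
solve $\mu^\pm q^\pm-\frac{\sigma^2}2(q^\pm)'=v$. They are therefore invariant on the circle, and by periodicity on $\R$. Start from $q^\pm\mathbf 1_{[-H,H]}$, normalized. For $t\le T$, the law of $Y_t$ is dominated by the same multiple of $q^\pm$, and it has mass $O(1/H)$ outside $[-H,H]$ because the drift is bounded. Hence $\rho^\pm$ is within $O(1/H)$ of the initial law in total variation. For large $H$, the average of the two errors is at least
\[
\frac14\int|\mu^+-\mu^-|^2\,d(\rho^+\wedge\rho^-)\gtrsim\theta^2v^2 .\qedhere
\]
\end{proof}

\subsection{Interpreting the bound}

Up to a universal constant, \eqref{eq:a} is never larger than the bound of \citet{cr}. We compare the results along their four terms.

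\begin{itemize}
\item \textbf{Discretization error.} Their leading term is $\cE$. By Theorem~\ref{thm:lower}(b), no analysis of $\bar\mu_K$ can remove it. Refinement replaces it by $\cE^{2/3}\eta^{2/3}+\cE\fr$. With a nondegenerate Gaussian initial law, for example, the error left as $\eta\to0$ is smaller than every power of $\Delta$, for every Lipschitz drift. If $\fr=0$ and $\sqrt DL\Delta\le c_0$, the error tends to zero at fixed $\Delta$. Letting $v\to\infty$ in Theorem~\ref{thm:lower}(c) shows that a remainder is needed in general.

\item \textbf{Score approximation error.} When $b^2\varepsilon$ dominates \eqref{eq:eta} and $\lambda\le1/2$, the leading terms of \eqref{eq:opt} are
\[
\frac{\varepsilon}{\Delta^2}+(L^2\sigma^2D)^{2/3}\varepsilon^{1/3}.
\]
The examples in Theorem~\ref{thm:lower}(a) have $\fr=0$ and $\delta^2\le\eta^2\le2\delta^2$, so the upper and lower bounds agree up to a universal constant. The condition $\delta^2\ge22\lambda\cE$ holds for any given $\delta$ once $\alpha_\tau$ is small.

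\item \textbf{Noise initialization error.} Their term is an upper bound for $\Lh^2\int w^2d\rho$. In \eqref{eq:eta}, the part containing $\Lh$ gains the factor $e^{-1/(64w)}$, and the other part is at most $\lambda\cE$.

\item \textbf{Monte Carlo sampling error.} Their term $D\Lh^2/K$ becomes $\lambda\cE/K$. For fixed $\tau$ and $L_D$, the order falls from $\Delta^{-2}/K$ to $\Delta^2/K$.
\end{itemize}

Corollary 3.6 of \citet{cr} gives the rate $\Delta^q$ for $q\le1$, with $K\asymp\Delta^{-2-q}$. We can go beyond $q=1$ with a single sample.

\begin{corollary}\label{cor:tuning}
Fix the model, let $\Delta\to0$, and suppose that $L_D$ stays bounded. Let $0<q\le2$, or let $q>0$ be arbitrary under the hypothesis of Proposition~\ref{prop:rem}(ii). If
\[
K=1,\qquad N=\lceil\Delta^{1-q}\rceil,\qquad\alpha_\tau^2+\varepsilon=O\bigl(\Delta^{\max\{2+q,\,3q\}}\bigr),
\]
then $\MSE(\bar\mu_K^{[N]})=O(\Delta^q)$. When $\inf\beta>0$, the condition on $\alpha_\tau$ is met with $\tau=O(\log(1/\Delta))$.
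\end{corollary}

\begin{proof}
Both $b$ and $\Lh$ are $O(1/\Delta)$, while $\lambda$ and $\int w^2d\rho$ are $O(\alpha_\tau^2)$. So $\eta^2=O(\Delta^{\max\{q,\,3q-2\}})$. Insert this into Theorem~\ref{thm:main} and use Proposition~\ref{prop:rem}.
\end{proof}

\begin{remark}[Why the excess risk is needed]\label{rem:bayes}
Suppose $L\Delta\le1/10$. Lemma~\ref{lem:short}(iii) gives $\Var(Z/\Delta)\ge(\sigma\sqrt{D/\Delta}-\sqrt{3\cE})^2$. By Lemma~\ref{lem:oracle}, for every $y$,
\[
b^2\,\E_y\bigl|Z-\E_y[Z\mid X]\bigr|^2=\Var(aX+bZ)-\Var\orc\ge\Var(Z/\Delta)-16\cE\ge\frac{\sigma^2D}{2\Delta}.
\]
A bound containing $b^2$ times the full denoising loss therefore diverges as $\Delta\to0$, even for the exact denoiser.
\end{remark}

\section{Conclusions and future work}\label{sec:concl}

A conditional denoiser carries more information about the drift than the affine formula \eqref{eq:original} extracts. A simulation-based iteration recovers it at the optimal rate $\varepsilon^{1/3}+\varepsilon/\Delta^2$, up to a remainder of order at most $\Delta^2$, without any smoothness beyond a Lipschitz drift.

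Some limitations remain. As in \citet{cr}, the accuracy of the denoiser is an input, and our lower bounds concern rules that see only the denoiser at the chosen noise level. The refinement needs an upper bound on $L$, and the best $N$ needs one on $\eta$, so a data-driven choice would be useful. We have not optimized the universal constants. Direct evaluation costs $N^{C\log N}$ calls to the pilot, and it would be interesting to analyze a version that fits a network to each iterate. Finally, the remainder in Corollary~\ref{cor:explicit} is quadratic in $D$, and we do not know whether a linear dependence is attainable.

\end{document}
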